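# On the Limits of Markov Chain Monte Carlo Acceleration by Kernel Switching

Claude

*Autonomous unpublished manuscript*

## Abstract

Gelfand and Sahu (1994) proposed speeding up parallel Markov chains by resampling them, or by replacing their transition kernel, on a few occasions. We determine what a given number of switches can achieve in the worst case over smooth, strongly log-concave targets with known mode, condition number $\kappa$ and fixed dimension $d\ge3$. Up to a power of $\log\kappa$ for each stage, the *product* of the stage lengths must be at least $\kappa$.

The bound covers random increment Metropolis-Hastings with any increment density, the Gibbs sampler under any linear reparametrization, hit-and-run and independence chains, with an arbitrary adaptation rule. In this form it assumes that three quantities are at most polylogarithmic in $\kappa$: the number of resamplings, the log-density deficit of the starting values, and the logarithm of any independence proposal density. The sample covariance rule of Gelfand and Sahu, with a random scalar step size, attains the bound. Within this class, and up to logarithmic factors, $k$ switches therefore cost $\kappa^{1/(k+1)}$ transitions, and stages that double from a polylogarithmic length cost $2^{\sqrt{2\log_2\kappa}}$. A polylogarithmic cost takes order $\log\kappa/\log\log\kappa$ switches.

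**Key words:** Adaptive chains; Condition number; Gibbs sampler; Lower bound; Metropolis-Hastings algorithm; Reparametrization; Resampling.

## 1 Introduction

A Markov chain Monte Carlo (MCMC) algorithm is commonly tuned from its own early output. Gelfand and Sahu (1994), writing with low dimensional problems in mind, studied two ways of doing this. One resamples the current states of parallel chains. The other switches the kernel, for instance by taking the sample covariance of those states as the new proposal covariance. Since perpetual adaptation can destroy ergodicity, they recommend adapting only a few times. Their Theorem 2 shows that the eigenvalue bounds of successive kernels multiply, so a better kernel helps once it is in hand. It leaves open how good a kernel can be learned in a few switches, and at what cost. We answer this question for log-concave targets, up to logarithmic factors.

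For a fixed kernel, the dependence of the running time on the condition number $\kappa$ has been studied by Lee *et al.* (2021), Wu *et al.* (2022) and Andrieu *et al.* (2024). Lower bounds for adaptive chains were obtained by Schmidler and Woodard (2010), through hitting times and conductance, and by Brown and Rosenthal (2024), for subgeometric rates. These do not quantify the value of a switch. Hird *et al.* (2026) give upper bounds for one switch, made after the first chain has converged. Repeated covariance estimation is familiar from the rounding of convex bodies (Kannan *et al.* 1997) and from the adaptive Metropolis algorithm (Haario *et al.* 2001). Zhou *et al.* (2024) and Dogariu (2026) bound the number of rounds of parallel queries as the dimension grows. A stage of MCMC is not such a round, since each transition depends on the preceding one.

The closest earlier result is that of Chewi *et al.* (2023). In fixed dimension $d\ge2$, an unrestricted algorithm needs order $\log\kappa$ evaluations of the target and its gradient, and this many suffice. We show that the schemes defined below, when confined to $k$ switches, need $\kappa^{1/(k+1)}$ transitions up to logarithms, and that this exponent is exact. In particular, no ingenuity in choosing the increment distribution, the parametrization or the adaptation rule improves on the exponent given by the sample covariance. We are not aware of an earlier matching pair of bounds for any $k\ge1$.

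Section 2 defines the schemes, states the two theorems and proves a lemma common to both. Section 3 contains the lower bound and Section 4 the upper bound. Section 5 applies them to two schedules of switches.

## 2 MCMC Algorithms and Switching Schemes

### 2.1 Notation and Review

Fix $d\ge3$ and put $L=\log\kappa$. Let $\mathcal F_\kappa$ consist of the functions $f=e^{-V}$ on $\mathbb R^d$ with
$$V\in C^2,\qquad V(0)=0,\qquad \nabla V(0)=0,\qquad \kappa^{-1}I\preceq\nabla^2V\preceq I .$$
The target is $h=f/Z$, where $Z=\int f$. Variation distance is normalized to be at most one. The letters $c,C$ denote positive constants depending only on $d$, and in Section 4 also on the number of chains. Throughout, $\kappa$ exceeds a sufficiently large constant $\kappa_0$ of the same kind.

For $f\in\mathcal F_\kappa$ we have $|u|^2/(2\kappa)\le V(u)\le|u|^2/2$ and $|\nabla V|^2\le2V$. Hence $1\le Z\le C\kappa^{d/2}$ and
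$$|V(u+z)-V(u)|\le |z|\sqrt{2V(u)}+|z|^2/2. \tag{1}$$
Splitting the integral at $|u|=2\kappa$ gives
$$\int_{\{V>a\}}f\le C\kappa^de^{-a},\qquad 0\le a\le\kappa. \tag{2}$$

We allow three types of kernel. Each transition from a state $u$ uses a vector $z$.

**(a) Random increment Metropolis-Hastings.** Draw $z$ from an arbitrary density $g$. Move to $u+z$ with probability $\min\{1,f(u+z)g(-z)/(f(u)g(z))\}$.

**(b) Gibbs sampling along lines.** Draw the new state from the density proportional to $f$ on the line $u+\mathbb Rz$. The nonzero direction $z$ is either drawn from an arbitrary distribution $g$ or taken in turn from a list of $d$ vectors. In the second case $g$ denotes the uniform distribution on the list. This type includes hit-and-run, and the systematic and random scan single-site Gibbs samplers under any linear reparametrization.

**(c) Independence Metropolis-Hastings.** The candidate $z$ is drawn from a positive density $g\le e^A$, with $A$ as in the next subsection.

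### 2.2 Switching Schemes

To *inspect* a point is to learn $V$ on the unit ball about it. A transition of type (a) or (b) inspects every point of the line $u+\mathbb Rz$. A transition of type (c) inspects its candidate. This is much more information than the output of the chain provides.

A *scheme* has integer parameters $k\ge0$ and $r\ge k+1$, a level $A\ge L$, and positive integer budgets $N_0,\dots,N_k$. It proceeds through stages $q=0,\dots,k$.

1. At the opening of a stage it selects one kernel of type (a), (b) or (c). It also nominates a batch of points, which are then inspected. Those with $V\le A$ become *available*.
2. The stage consists of one or more *runs*. In a run, any number of chains are started at available points. They move independently, under the kernel of the stage, for chosen numbers of transitions. Every state visited becomes available.
3. Stage $q$ uses at most $N_q$ nominations and transitions in total. There are at most $r$ runs over all the stages.

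Finally the scheme reports a point of $\mathbb R^d$. Every choice, including the reported point, may be any measurable randomized function of $\kappa$ and of what has been seen so far.

Thus $k$ counts switches, and each additional run allows one resampling. The weighted bootstrap of Gelfand and Sahu with a kernel density estimate is one permitted way to begin a run. Starting at the mode is always permitted.

### 2.3 The Product of the Stage Lengths

**Theorem 1:** *Let $d\ge3$ and $\kappa\ge\kappa_0(d)$. Suppose that, for every $f\in\mathcal F_\kappa$, the point reported by a scheme has a distribution within variation distance $1/2$ of $h$. Then*
$$\prod_{q=0}^k\big\{C(rA)^8N_q\big\}\ \ge\ \kappa. \tag{3}$$

For the converse, consider the following *covariance rule*. Start $m$ chains at the origin and put $\Sigma_0=I$. In stage $q$ each chain makes $s_q$ Metropolis transitions with increments distributed as $N(0,S^2\Sigma_q)$. The scalar $S$ is drawn afresh at each transition, with $\log S$ uniform on $[\log\kappa^{-1},\log\varepsilon]$ and $\varepsilon=L^{-15}$. Then $\Sigma_{q+1}$ is the sample covariance of the $m$ current states, or $\Sigma_q$ if that matrix is singular. The chains continue from where they are. Apart from $S$, this repeats the switch used in Section 4.2 of Gelfand and Sahu (1994).

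**Theorem 2:** *Fix $d\ge3$ and $m\ge d+1$, and put $b=2d+75$. Suppose that $\kappa\ge\kappa_0(d,m)$, $k\le L$, $L^b\le s_q\le\kappa^2$ for every $q$, and*
$$\prod_{q=0}^k\big(s_q/L^b\big)\ \ge\ \kappa. \tag{4}$$
*Then, for every $f\in\mathcal F_\kappa$, the final state of each chain under the covariance rule has a distribution within variation distance $1/L$ of $h$.*

The covariance rule is a scheme with $r=k+1$, $A=L$ and $N_q=ms_q+1$. So (3) and (4) agree up to a power of $L$ for each stage.

### 2.4 Chains from a Fixed Start

Both proofs use the fact that these chains spread at most diffusively. We use the forward and backward martingales of Lyons and Zheng (1988), in the discrete form of Naor *et al.* (2006). A coupling transfers the estimate to a fixed start. Put $C_0=13d+6$.

**Lemma 1:** *Let $f\in\mathcal F_\kappa$. Let $u_0,\dots,u_N$ be a chain with $u_0$ fixed and $N\le\kappa^2$, using the vectors $z_1,\dots,z_N$.*

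*(i) Suppose the kernel has type (a) or (b), and $V(u_0)+C_0L\le B\le\kappa$. Let $\xi$ be a linear functional. Let $\omega$ satisfy $|\xi(v-u)|\le\omega(z)$ whenever $z$ can produce a move from $u$ to $v$ with $u,v\in\{V\le B\}$. Let $H>0$ satisfy*
$$N\int\min(\omega,H)^2\,dg\le H^2 .$$
*Then, with probability at least $1-\kappa^{-3}$, we have $V(u_t)\le V(u_0)+C_0L$ for all $t$, and $|\xi(u_t-u_0)|\le5BH$ for all $t$ such that $\omega(z_1),\dots,\omega(z_t)\le H$.*

*(ii) Suppose the kernel has type (c), and $V(u_0)+A+C_0L\le\kappa$. Then, with probability at least $1-\kappa^{-3}$, we have $V(u_t)\le V(u_0)+A+C_0L$ for all $t$.*

**Proof:** For (i), first let the chain be stationary. Define the antisymmetric function
$$\Delta(u,v)=\xi(v-u)\,\mathbf 1\{V(u)\le B,\ V(v)\le B,\ |\xi(v-u)|\le H\}.$$
Write $\Delta_t=\Delta(u_{t-1},u_t)$ and $a_t(u)=\int\Delta(u,v)P_t(u;dv)$, where $P_t$ is the reversible kernel of transition $t$. For every $u$,
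$$\int\Delta(u,v)^2P_t(u;dv)\le dH^2/N .$$
The factor $d$ allows for a list of directions.

The variables $\Delta_t-a_t(u_{t-1})$ are forward martingale differences. If $P_t$ does not depend on $t$, the variables $\Delta_t+a_t(u_t)$ are backward martingale differences. The two sums add up to $2\sum\Delta_t$ plus a telescoping term of size at most $2H$. For a list of directions, $a_t$ has conditional mean zero on each line parallel to $z_t$, by antisymmetry. The variables $a_t(u_{t-1})$ are then backward martingale differences, and the two sums add up to $\sum\Delta_t$.

Each of these differences is bounded by $2H$ and has conditional second moment at most $dH^2/N$. Since $e^x\le1+x+x^2$ for $|x|\le1$, each sum $M$ satisfies $Ee^{\pm M/(2H)}\le e^{d/4}$. Therefore
$$\Pr\Big(\Big|\sum_{i\le t}\Delta_i\Big|>5BH\Big)\le Ce^{-B},\qquad t\le N. \tag{5}$$

Next compare one transition from $u$ with one from $u'=u+e$, where $V(u)\le\kappa$ and $|e|\le\kappa^{-12}$. Put $Q(z)=f(u+z)/f(u)$ and define $Q'$ likewise at $u'$. The Hessian bound gives $|\log Q(z)-\log Q'(z)|\le|e||z|$. Also $|u|,|u'|\le2\kappa$, so both $Q(z)$ and $Q'(z)$ are at most $\exp\{-|z|^2/(16\kappa)\}$ when $|z|\ge10\kappa$.

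For type (a), accepted increments have density $\min\{g(z),g(-z)Q(z)\}$. The two such densities differ by at most
$$|e||z|\{g(z)+g(-z)\}\min\{1,\max(Q(z),Q'(z))\}.$$
The integral of this is at most $C\kappa|e|$.

For type (b), take $|z|=1$. The signed step lengths $t$ have densities proportional to $Q(tz)$ and $Q'(tz)$. Both normalizing constants are at least $\int_0^\infty e^{-t^2/2}dt\ge1$, so $E|t|\le C\kappa$ under each. The sum of the two Kullback-Leibler divergences is therefore at most $C\kappa|e|$, and Pinsker's inequality applies.

In either case the two transitions can be coupled, using the same $z$, so that their increments differ with probability at most $C\kappa^{-11/2}$.

Now start a second chain $(u_t')$ uniformly in the ball of radius $\kappa^{-12}$ about $u_0$. Its path distribution is at most $C\kappa^{12d}e^{V(u_0)}Z$ times the stationary one. By (2), (5) and a union bound over $t$, outside an event of probability $C\kappa^{-4}$ it satisfies
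$$V(u_t')\le V(u_0)+C_0L-1,\qquad \Big|\sum_{i\le t}\Delta(u'_{i-1},u'_i)\Big|\le5BH\qquad(t\le N).$$
As long as the increments of the two chains agree, (1) gives $V(u_t)\le V(u'_t)+1\le\kappa$, so the coupling can continue. The probability that it fails at such a step is at most $C\kappa^{-7/2}$ in total. This proves (i).

For (ii), a move away from $u_0$ has subdensity at most $f(v)g(u_0)/f(u_0)\le e^{A+V(u_0)}f(v)$. Later transitions preserve this bound. Sum over the time of the first move and over $t$, and apply (2). ∎

### 2.5 Remarks on Scope

The dimension is fixed, and we have not tried to optimize the powers of $L$. Theorem 1 does not treat Langevin, Hamiltonian or other position-dependent proposals. It becomes empty once $rA$ is a large enough power of $\kappa$. Hence it does not settle resampling at every iteration, or starts extremely far out in the tails. The proof of Theorem 2 uses the random scalar $S$, and we do not claim that theorem for $S\equiv1$.

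## 3 Limits on Acceleration

Our targets concentrate near a ray of unknown direction. A point reveals many binary digits of the direction only if it lies far along the ray relative to its distance from it. A stage of $N$ transitions extends the explored part of the ray by a factor of about $\sqrt N$, while the mass extends to distance $\sqrt\kappa$.

Hiding digits in a maximum over nested sectors is an idea of Chewi *et al.* (2023). Their weights decay geometrically, which loses a power of $\kappa$. That is harmless for a logarithmic bound, but here it would change the exponent. We use weights that stay in $[1,2]$. Comparing the algorithm, round by round, with a run on a truncated function is standard in parallel optimization (Nemirovski 1994).

### 3.1 A Family of Targets

Write $u=(x,y)\in\mathbb R\times\mathbb R^{d-1}$. Let $\theta\in[0,1)^{d-1}$ and $n=\lceil\log_2\kappa\rceil$. For $0\le i<n$, let $\theta_i$ be $\theta$ with each coordinate truncated to $i$ binary digits, and let $\gamma_i=2^{-i}$. Put $\theta_n=\theta$ and $\gamma_n=0$. Define
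$$\psi_i(u)=|y-\theta_ix|_\infty-\gamma_ix,\qquad \alpha_i=2-i/n,\qquad W_j=\max\Big\{0,\ \max_{i\le j}\alpha_i\psi_i-6\Big\}.$$
Each $W_j$ is convex and 6-Lipschitz, and vanishes on the unit ball.

Fix a smooth probability density $\chi$ supported in the unit ball, and set
$$V_j=a\,(W_j*\chi)+\frac{|u|^2}{2\kappa}.$$
Here $a=a(d)\in(0,1]$ is small enough that the first term has Hessian at most $I/2$. Then $e^{-V_j}\in\mathcal F_\kappa$, and $V_j$ depends on $\theta$ only through $\theta_j$. The actual target has $V=V_n$.

Put
$$\tau(u)=|y-\theta x|_\infty=\psi_n(u),\qquad \lambda(u)=|x|/\tau(u),$$
with $0/0=0$. Thus $\tau$ is a seminorm measuring distance from the line containing the ray, and $\lambda$ measures alignment with it.

Since $W_n\ge\tau-6$, we have $V\ge a(\tau-8)$. Consequently
$$\tau\le C_1B\quad\text{on }\{V\le B\},\qquad B\ge1. \tag{6}$$
For $x\ge0$ every $\psi_i$ is at most $\tau$. So $V\le C$ on $\{0\le x\le\sqrt\kappa,\ \tau\le1\}$, whence $Z\ge c\sqrt\kappa$ and $h\le C\kappa^{-1/2}e^{-a\tau}$. Integrating in the coordinates $(x,y-\theta x)$ gives $h(\lambda<t)\le Ct/\sqrt\kappa$. Hence, for some $c_1>0$ and every $\theta$,
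$$h(\lambda\ge c_1\sqrt\kappa)\ge0.9. \tag{7}$$

**Lemma 2:** *Let $j<n$. If*
$$1+\frac{|x(v)|}{1+\tau(v)}\le\frac{2^j}{60n},$$
*then $V=V_j$ on the unit ball about $v$.*

**Proof:** It suffices to show that $W_n(u)=W_j(u)$ when $|u-v|\le2$. For such $u=(x,y)$ we have $|x|\le|x(v)|+2$ and $\tau(v)\le\tau(u)+4$. Therefore $|x|/(1+\tau(u))\le2^j/(12n)$. Equivalently, $t=2^{1-j}|x|$ satisfies $6nt\le1+\tau(u)$.

The definitions give $\psi_l\le\psi_i+2^{1-i}|x|$ for $i\le l$. Take $l>j$ with $\alpha_l\psi_l(u)>6$, since other terms cannot affect the maximum. Then $\psi_l>3$ and $\tau\le\psi_l+t$. Thus $(6n-1)t\le1+\psi_l\le2\psi_l$, and so $t\le\psi_l/(2n)$. It follows that
$$\alpha_j\psi_j\ge\alpha_j(\psi_l-t)\ge(\alpha_j-1/n)\psi_l\ge\alpha_l\psi_l .$$
Term $l$ is therefore dominated by term $j$. ∎

Now let $\theta$ be uniform. Given $\theta_j$, it is uniform on a cube of side $2^{-j}$. For a fixed $z=(x,y)$ with $x\ne0$, the event $\lambda(z)\ge t2^j$ says that $|\theta-y/x|_\infty\le2^{-j}/t$. Since $d\ge3$, every fixed $z$ satisfies
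$$\Pr\{\lambda(z)\ge t2^j\mid\theta_j\}\le\min\{1,(2/t)^{d-1}\}\le4/t^2. \tag{8}$$
Integrating this tail gives
$$E\{\min(\lambda(z),T2^j)^2\mid\theta_j\}\le8\cdot4^j\log T,\qquad T\ge2. \tag{9}$$
This estimate is the reason heavy-tailed increments gain only logarithms.

### 3.2 Proof of Theorem 1

We may assume that $rA\le\kappa^{1/8}$ and that every $N_q\le\kappa$, since otherwise (3) is immediate. Put
$$B=(C_0+2)rA,\qquad \delta=\frac1{40dr},\qquad T_q=\frac{3\sqrt{LN_q}}{\delta}.$$
Then $B\le\kappa$ and $2\le T_q\le\kappa$.

Define $j_0=0$ and $X_q=T_q2^{j_q}$. Let $j_{q+1}$ be the least integer with
$$2^{j_{q+1}}\ge C_2LrB^2X_q,$$
where $C_2$ is a large constant. Since $A\ge L$,
$$4^{j_{q+1}-j_q}\le Cr^8A^4L^3N_q\le C(rA)^8N_q .$$
It is therefore enough to prove that $4^{j_{k+1}}\ge c\kappa$. In doing so we may assume $j_{k+1}<n$.

Run the scheme on $V$, with $\theta$ uniform and independent of the scheme's random numbers. Call stage $q$ *good* if the following three conditions hold.

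- **(G1)** Its distribution $g$ satisfies $N_q\int\min(\lambda,X_q)^2dg\le\delta X_q^2$, and all its nominated points have $\lambda\le X_q$.
- **(G2)** Every vector $z$ used in the stage has $\lambda(z)\le X_q$.
- **(G3)** Every chain in the stage satisfies the conclusion of Lemma 1. In part (i) we take $\xi(u)=x$, $\omega=2C_1B\lambda$ and $H=2C_1BX_q$.

The choice of $\omega$ is legitimate by (6). Indeed, a move parallel to $z$ within $\{V\le B\}$ has $\tau(v-u)\le2C_1B$, and so $|x(v-u)|\le2C_1B\lambda(z)$.

*Good stages reveal few digits.* Suppose stages $0,\dots,q$ are good. Accepted nominations and accepted independence candidates have $|x|\le X_q\tau$. The sequence $X_q$ is increasing. By induction over the runs, every point available after the $i$th run of these stages satisfies
$$V\le A+i(A+C_0L)\le B,\qquad |x|\le10(i+1)C_1B^2X_q. \tag{10}$$
If $v$ lies on an inspected line $u+\mathbb Rz$, then
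$$|x(v)|\le|x(u)|+X_q\{\tau(v)+\tau(u)\}\le CrB^2X_q\{1+\tau(v)\}.$$
The last bound also holds for all nominated points and independence candidates. For $C_2$ large, Lemma 2 shows that $V=V_{j_{q+1}}$ on every ball seen so far.

Consequently, the scheme run on $V_{j_{q+1}}$ with the same random numbers has the same history through stage $q$. It makes the same opening choices for stage $q+1$. If $q=k$, it reports the same point.

*Stages are likely to be good.* Consider the kernel and the nominations for stage $q$ when the scheme is run on $V_{j_q}$. They depend only on $\theta_{j_q}$ and the random numbers. By (8), (9) and Markov's inequality, they violate (G1) with probability at most
$$\frac{8LN_q}{\delta T_q^2}+\frac{4N_q}{T_q^2}\le\delta .$$
If all earlier stages are good, these are the actual choices.

Now condition on $\theta$ and on the history up to the opening choices of stage $q$. Suppose that all earlier stages are good and that (G1) holds. Then $N_q\,g(\lambda>X_q)\le\delta$, so (G2) fails with probability at most $\delta$. For a list of directions it cannot fail, because each listed vector has mass at least $1/d>\delta$.

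Until the first failure, (G1) and (10) supply the hypotheses of Lemma 1 for each new chain, conditionally on the past. At most $r\kappa$ chains make a transition. Summing over the possible first failures, all stages are good with probability at least
$$1-2r\delta-r\kappa^{-2}\ge0.9 .$$

*The reported point.* Let $U$ be the reported point, and let $U^*$ be the point reported on $V_{j_{k+1}}$. By (7) and the accuracy of the scheme, $\Pr\{\lambda(U)\ge c_1\sqrt\kappa\}\ge0.4$. Since $U=U^*$ when all stages are good, (8) gives
$$0.3\le\Pr\{\lambda(U^*)\ge c_1\sqrt\kappa\}\le\frac{4\cdot4^{j_{k+1}}}{c_1^2\kappa}.$$
Thus $4^{j_{k+1}}\ge c\kappa$, and (3) follows. ∎

## 4 Acceleration by the Sample Covariance

The early stages of the covariance rule may end long before the chains converge. We must show that the chains have nevertheless spread out in every direction, as far as diffusion or the target allows, up to logarithms.

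### 4.1 The Geometry of a Stage

Put $B=2C_0L^2$ and $K=\{V\le1\}$. By convexity, $\{V\le B\}\subset BK$. Let $\|z\|_q=|\Sigma_q^{-1/2}z|$, and let $D_q$ be the diameter of $K$ in this norm.

Call stage $q$ *regular* if $D_q\le3\sqrt\kappa$, its starting states have $V\le C_0qL$ and, for $q\ge1$, their sample covariance is nonsingular. Stage 0 is regular.

Condition on the history before a regular stage $q$, and consider one chain, with start $u_0$. Write $s=s_q$ and $\|\cdot\|=\|\cdot\|_q$. Unless stated otherwise, balls, volumes and densities in this section refer to the coordinates $\Sigma_q^{-1/2}u$. We record four facts.

First, $K$ contains the original unit ball, so $\|z\|\le2\sqrt\kappa|z|$ and $h(u_0)\ge c\kappa^{-d}e^{-B}$. The starting states have $|u|^2\le2\kappa B$, so $|z|\le C\sqrt{\kappa B}\|z\|$. Then (1) gives
$$V(u+z)\le V(u)+1\qquad\text{if }V(u)\le B\text{ and }\|z\|\le2/\kappa. \tag{11}$$

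Second, $\{V\le B\}$ contains a ball of radius $1/m$ whose centre $p$ is within $\sqrt m$ of every starting state. For $q=0$ take $p=0$. For $q\ge1$ let $p$ be the mean of the starting states. Their deviations from $p$ in any unit direction have sum zero and sum of squares $m-1$. So all the deviations are at most $\sqrt m$ in size, and the largest is at least $1/m$. The convex hull of the states therefore contains the ball.

Third, the increment density $g$ is at most $\kappa^d$, and
$$g(z)\ge cL^{-1}\sigma^{-d}\qquad\text{if }\kappa^{-1}\le\sigma\le\varepsilon\text{ and }\|z\|\le4\sigma. \tag{12}$$
This holds because $S$ lies within a factor two of $\sigma$ with probability at least $c/L$.

Fourth, the kernel $P$ of the stage is a nonnegative operator on $L^2(h)$, by an argument due to Baxendale (2005). The rejection part is nonnegative. For the other part, write
$$\min\{h(u),h(v)\}=\int_0^\infty\mathbf 1\{h(u)>t\}\mathbf 1\{h(v)>t\}\,dt$$
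and use the fact that $g$ has a nonnegative Fourier transform.

The Dirichlet form of $P$ is
$$\mathcal E(F)=\langle F,(I-P)F\rangle_h=\tfrac12\iint\{F(u)-F(v)\}^2\min\{h(u),h(v)\}\,g(v-u)\,du\,dv .$$

### 4.2 Two Estimates

**Lemma 3:** *The distribution of $u_s$ is within variation distance $C/\kappa$ of a probability density $\mu=F^2h$ with $F\ge0$ and $\mathcal E(F)\le CL^6/s$.*

**Proof:** By (11), a transition leaves $u_0$ with probability at least $c/L$. So the chain has moved by time $t_0=\lceil L^3\rceil$, except with probability at most $1/\kappa$. Given that it has moved, $u_{t_0}$ has density at most $2t_0\kappa^d/h(u_0)$ with respect to $h$.

Mix this conditional distribution with $h$, giving $h$ weight $1/\kappa$. The resulting density $\rho_0$ with respect to $h$ lies in $[1/M,M]$, where $\log M\le CL^2$. Put $t=s-t_0$, $\rho=P^t\rho_0$ and $F=\sqrt\rho$. The assertion on variation distance follows.

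Consider the polynomial
$$G(w)=\Big\langle\frac{\log\rho}{\log M},\ \{P+w(I-P)\}^{t+1}\rho_0\Big\rangle_h .$$
For $w\in[0,1]$ the operator in braces is a reversible Markov kernel, so $|G(w)|\le1$. For complex $|w|\le1$ it is a contraction on $L^2(h)$, because the spectrum of $P$ lies in $[0,1]$. Hence $|G|\le M$ on the unit disc, and the coefficients of $G$ are at most $M$ in size.

Truncate $G$ at degree $J=\lceil\log_2M\rceil$. The truncation is bounded by 2 on $[0,1/2]$. A. A. Markov's inequality states that a polynomial of degree at most $J$, bounded by one on an interval of length $\ell$, has derivative at most $2J^2/\ell$ in size there. So $|G'(0)|\le8J^2$, that is,
$$(t+1)\langle\log\rho,(I-P)\rho\rangle_h\le8J^2\log M\le CL^6 .$$
The lemma follows from $t\ge s/2$ and the inequality $(\sqrt x-\sqrt y)^2\le(x-y)(\log x-\log y)/4$. ∎

The next lemma is a path argument in the manner of Diaconis and Stroock (1991). The paths begin with very short steps, which lets them leave a sharp corner. Define
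$$\sigma(t)=\min\big\{\varepsilon,\ \max(1/\kappa,\ t/(mB))\big\},$$
$$Y_t(u,v)=(1-t/B)\{(1-t)u+tv\}+(t/B)\,p+\sigma(t)\zeta,$$
where $\zeta$ is uniform on the unit ball.

**Lemma 4:** *Let $\Omega\subset\{V\le B\}$ be convex, have diameter at most $R$, and contain the ball of radius $1/m$ about $p$. Let $0<\eta\le1/2$ and $w(u,v)=\min\{h(u),h(u)^{1-\eta}h(v)^\eta\}$. Then, for every $v\in\Omega$,*
$$\int_\Omega w(u,v)\,E\{F(u)-F(Y_\eta(u,v))\}^2\,du\le CLR^2(BL+\eta/\varepsilon)^2\,\mathcal E(F).$$

**Proof:** Let $u,v\in\Omega$ and $0<t\le\eta$. If $\sigma(t)\le t/(mB)$, then $p+B\sigma(t)\zeta/t$ lies in $\Omega$, and convexity gives
$$V(Y_t)\le(1-t)V(u)+tV(v)+t. \tag{13}$$
Otherwise $\sigma(t)=1/\kappa$, and (11) gives (13) with one added to the right side. In both cases $h(Y_t)\ge e^{-2}w(u,v)$.

Put $t_0=0$ and $t_{i+1}=\min\{\eta,t_i+\sigma(t_i)/R\}$, stopping at $t_\nu=\eta$. Count separately the steps with $\sigma=1/\kappa$, with $\sigma=t/(mB)$ and with $\sigma=\varepsilon$. Their numbers are at most $mBR+1$, $2mBRL+1$ and $\eta R/\varepsilon+1$. Thus
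$$\nu\le CR(BL+\eta/\varepsilon).$$

Let $U_0=u$ and $U_i=Y_{t_i}(u,v)$ for $i\ge1$, using independent copies $\zeta_i$ of $\zeta$. The nonrandom part of $Y_t$ has speed at most $2R$, and $\sigma$ is nondecreasing. Hence $\|U_{i+1}-U_i\|\le4\sigma(t_{i+1})$.

Given $u$ and $\zeta_i$, the point $U_{i+1}$ has a density $\phi\le C\sigma(t_{i+1})^{-d}$. By (12),
$$w(u,v)\,\phi(y)\le CL\min\{h(U_i),h(y)\}\,g(y-U_i).$$
For fixed $\zeta_i$, the map $u\mapsto U_i$ is affine with Jacobian at least $4^{-d}$. Changing variables gives
$$\int_\Omega w(u,v)\,E\{F(U_i)-F(U_{i+1})\}^2\,du\le CL\,\mathcal E(F).$$
The Cauchy-Schwarz inequality along the path gives the bound $CL\nu^2\mathcal E(F)$. ∎

### 4.3 Proof of Theorem 2

*One chain avoids every thin slab.* We deduce this from an approximate invariance of $\mu$, in the spirit of the entropy method of Benjamini *et al.* (2015).

Apply Lemma 1(i) to each coordinate $\xi$ of $\Sigma_q^{-1/2}u$, with $\omega=|\xi|$ and $H=\varepsilon\sqrt s$. The probability that some increment has a coordinate exceeding $H$ in size is at most $2dse^{-s/2}\le1/\kappa$. Put
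$$R=10dB\varepsilon\sqrt s,\qquad \Omega=\{u:\ V(u)\le B,\ \|u-u_0\|\le R/2\}.$$
Then $\mu(\Omega)\ge1-C/\kappa$, and $\Omega$ satisfies the hypotheses of Lemma 4.

Take $\eta=L^{-12}$. Then $w(u,v)\ge h(u)/2$ on $\Omega\times\Omega$. Lemmas 3 and 4 give
$$\int_\Omega h(u)\,E\{F(u)-F(Y_\eta(u,v))\}^2du\le CL\cdot L^{-26}s\cdot L^6\cdot\frac{L^6}{s}=CL^{-13}. \tag{14}$$

For fixed $v$ and $\zeta$, write $\Phi(u)=Y_\eta(u,v)$. This affine map has Jacobian at least $1-C\eta$. Since $\sigma(\eta)\le\eta/(mB)$, inequality (13) gives $h(\Phi u)\ge e^{-2\eta B}h(u)$ on $\Omega$. The Hellinger affinity between $\mu$ and its image under $\Phi$ is therefore at least
$$(1-C\eta B)\int_\Omega F(u)F(\Phi u)h(u)\,du\ \ge\ (1-C\eta B)\Big[\mu(\Omega)-\Big\{\int_\Omega(F-F\circ\Phi)^2h\Big\}^{1/2}\Big].$$

Let $v$ be uniform on $\Omega$. By (14), the mean affinity over $v$ and $\zeta$ is at least $1-CL^{-6}$. Two distributions with affinity $\alpha$ are within variation distance $\sqrt{1-\alpha^2}$. So if $U\sim\mu$ is independent of $(v,\zeta)$, the distribution of $Y_\eta(U,v)$ is within $CL^{-3}$ of $\mu$.

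For a nonzero linear functional $\xi$, write $|\xi|_\Omega=\sup_\Omega\xi-\inf_\Omega\xi$, and define $|\xi|_K$ likewise. The density of $\xi(v)$ is at most $d/|\xi|_\Omega$. Indeed, $\Omega$ contains the two cones joining any section $\{\xi=a\}\cap\Omega$ to points where $\xi$ is extreme.

The coefficient of $v$ in $Y_\eta$ is at least $\eta/2$. Conditioning on $U$ and $\zeta$, we obtain, for every real $a$,
$$\Pr\{|\xi(Y_\eta(U,v))-a|\le L^{-15}|\xi|_\Omega\}\le4dL^{-3}.$$

Let $\gamma=\min(1,\varepsilon\sqrt s/D_q)$. Both $u_0$ and $K$ lie in $BK$, which has diameter $BD_q$. So $\Omega$ contains $u_0+\gamma(K-u_0)$, and $|\xi|_\Omega\ge\gamma|\xi|_K$. With $\beta=L^{-15}\gamma$, we conclude that
$$\Pr\{|\xi(u_s)-a|\le\beta|\xi|_K\}\le CL^{-3}\qquad\text{for all }\xi\ne0\text{ and }a\in\mathbb R. \tag{15}$$

*The effect of a switch.* Let $v_0,\dots,v_d$ be the states of the first $d+1$ chains at the end of the stage. They are conditionally independent. For each $j$, choose a hyperplane through the other $d$ states, as a measurable function of those states, and apply (15) to $v_j$.

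Outside an event of probability $CL^{-3}$, the $v_j$ are then affinely independent, and the linear part $\xi_j$ of each barycentric coordinate satisfies $|\xi_j|_K\le1/\beta$. In particular the sample covariance is nonsingular.

Let $\bar v$ be the mean of all $m$ states. Every $z\in K-K$ can be written as
$$z=\sum_{j=0}^d\xi_j(z)(v_j-\bar v),\qquad |\xi_j(z)|\le1/\beta,\qquad \|v_j-\bar v\|_{q+1}\le\sqrt m .$$
Hence $D_{q+1}\le C/\beta=C\max(L^{15},L^{30}D_q/\sqrt{s_q})$. Since $b>60$,
$$D_{q+1}\le\max\big\{CL^{15},\ D_q(L^b/s_q)^{1/2}\big\}. \tag{16}$$
By (16) and the bound on $V$ in Lemma 1, the next stage is regular except with probability $CL^{-3}$.

As $k\le L$, with probability at least $1-CL^{-2}$ all stages are regular and (16) holds at every switch. On that event, (4) and $s_q\ge L^b$ give
$$D_k^2\le CL^{30}s_k/L^b. \tag{17}$$

*The last stage.* Condition on such a history. Apply Lemma 4 with $\Omega=\{V\le B\}$, $R=BD_k$ and $\eta=1/2$. The point $Y_{1/2}(u,v)$ is symmetric in $u$ and $v$. Also
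$$h(u)h(v)\le h(0)\,w(u,v),\qquad h(0)\operatorname{vol}(\Omega)\le B^dh(0)\operatorname{vol}(K)\le eB^d .$$
Compare both $F(u)$ and $F(v)$ with $F(Y_{1/2}(u,v))$. Lemmas 3 and 4, followed by (17), give
$$\iint_{\Omega\times\Omega}\{F(u)-F(v)\}^2h(u)h(v)\,du\,dv\le CL^{2d}\cdot L\cdot L^4D_k^2\cdot L^{30}\cdot\frac{L^6}{s_k}\le CL^{2d+71-b}=CL^{-4}.$$

By (2) and Lemmas 1 and 3, both $h$ and $\mu$ give mass at most $C/\kappa$ to the complement of $\Omega$. Since $\{F(u)-F(v)\}^2\le F(u)^2+F(v)^2$, the rest of the double integral is at most $C/\kappa$. Therefore
$$1-\Big(\int Fh\Big)^2=\operatorname{Var}_h(F)\le CL^{-4}.$$
Now $\int Fh$ is the affinity between $\mu$ and $h$, so their variation distance is at most $CL^{-2}$. Adding the error in Lemma 3 and the probability of an exceptional history gives at most $CL^{-2}\le1/L$. ∎

## 5 Two Schedules

In this section $d\ge3$ is fixed, and costs refer to the worst case over $\mathcal F_\kappa$ at accuracy $1/2$. We consider the schemes of Section 2.2 with $r$ and $A$ bounded by fixed powers of $L$.

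### 5.1 A Few Stages of Equal Length

By Theorem 1, a scheme with $k$ switches has some budget
$$N_q\ge c\,\kappa^{1/(k+1)}(rA)^{-8}.$$
For $k\le L$, Theorem 2 applies with every $s_q=\lceil\kappa^{1/(k+1)}L^b\rceil$. The least possible total cost is thus
$$\kappa^{1/(k+1)}\quad\text{up to powers of }\log\kappa,$$
and $d+1$ chains with equal stages attain it.

Without a switch, polylogarithmically many resamplings leave the cost at $\kappa^{1-o(1)}$. A single switch, as in the trivariate experiments of Gelfand and Sahu, reduces it to $\kappa^{1/2+o(1)}$ and no further. This gain requires switching before convergence. By the case $k=0$, waiting for the first stage to converge would already cost $\kappa^{1-o(1)}$.

If the total cost is to be a fixed power of $L$, then (3) forces $k+1\ge c'L/\log L$, where $c'>0$ depends on $d$ and the powers involved. Conversely, $k=\lfloor L/\log L\rfloor$ makes $\kappa^{1/(k+1)}\le L$. So order $\log\kappa/\log\log\kappa$ switches are necessary and sufficient for a polylogarithmic cost.

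### 5.2 Doubling Stages

A familiar alternative makes each adaptation window twice as long as the previous one. The Stan software uses such windows, though for Hamiltonian kernels, which we do not treat. For our kernels, suppose that $N_q=2^qN_0$, with $N_0$ bounded by a fixed power of $L$.

Put $\Gamma=\log_2\{C(rA)^8N_0\}=O(\log L)$. Taking logarithms in (3) gives
$$\tfrac12k(k+1)+(k+1)\Gamma\ge\log_2\kappa .$$
Hence $k\ge\sqrt{2\log_2\kappa}-\Gamma-1$. In the other direction, Theorem 2 applies with $s_q=2^q\lceil L^b\rceil$ and $k=\lceil\sqrt{2\log_2\kappa}\rceil$. The least total budget of such a schedule is therefore
$$2^{\sqrt{2\log_2\kappa}}\quad\text{up to powers of }\log\kappa .$$
This grows faster than every power of $\log\kappa$, whatever the adaptation rule. The equal stages of Section 5.1 achieve a polylogarithmic cost on the same targets.
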